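# Near-Minimax Regret and $T^{2/3}$ Nash Regret, Simultaneously, in Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider potential games with $n$ players, $m$ actions each, stochastic costs and bandit feedback. Dong, Wang and Yu (2024) gave a decentralized algorithm whose Nash regret and individual regret are both $O(T^{4/5})$. We improve both exponents with one algorithm. Against any fixed sequence of opponent strategies its regret is $O(\sqrt{mT\log T})$, which is optimal up to $\sqrt{\log T}$. When all players use it, the Nash regret is $\widetilde O(\mathrm{poly}(n,m)\,T^{2/3})$ with high probability. Each player knows its own index, but there is no communication and no shared randomness. For layered Markov potential games we obtain the same exponents for mixtures of policies, with constants exponential in the number of states, and we show that an exponential factor in the regret is unavoidable.

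## 1 Introduction

A learning rule for a repeated game should approach a Nash equilibrium when everybody follows it. It should also protect a player whose opponents do something else. Nash regret measures the first property and regret measures the second. For potential games with bandit feedback, Dong et al. (2024) bound both by $O(T^{4/5})$. A player who ignores convergence can have regret of order $\sqrt T$, so it is natural to ask whether fast convergence must be paid for in regret.

We seek bounds polynomial in $n$ and $m$ for arbitrary potential games, so the players cannot learn the whole cost table. In this regime the best sample complexity we know of in the literature is $\widetilde O(\varepsilon^{-3})$ (Song et al., 2021), which corresponds to Nash regret $T^{2/3}$. It is attained by letting one player learn while the others stand still.

There are two obstacles to combining such a scheme with $\sqrt T$ regret. Its exploration costs order $T^{2/3}$ even if the environment never changes. Also, a player who stands still for $T^{2/3}$ rounds can lose that much in one stretch. Switching to a bandit algorithm when the regret becomes large removes neither obstacle, since both arise in self-play.

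This paper removes both. We construct a bandit learner that always stays close to one of a small number of strategies. Its play can then be frozen most of the time without changing its mean. We postpone the expensive exploration to a random time, chosen so that the exploration pays for itself in expectation. Table 1 compares the rates.

**Table 1.** Dependence on $T$ for decentralized algorithms, up to logarithms and polynomial factors in the size parameters.

| | Games | Nash regret | Regret |
|---|---|---|---|
| Cui et al. (2022) | congestion | $T^{5/6}$ | N/A |
| Panageas et al. (2023), Dadi et al. (2024) | congestion | $T^{4/5}$ | $T^{4/5}$ |
| Dong et al. (2024) | potential | $T^{4/5}$ | $T^{4/5}$ |
| **This paper** | potential | $T^{2/3}$ | $T^{1/2}$ |

As in Dong et al., regret is measured against an arbitrary fixed sequence of strategies. Against opponents who react to the player we prove the weaker rate $T^{2/3}$. Our Nash regret has a higher degree in $n$ than theirs, and their algorithm does not use player indices.

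## 2 Related Works

**Potential game and congestion game.** Potential games are due to Monderer and Shapley (1996). Cui et al. (2022) bounded the Nash regret in congestion games. Simultaneous guarantees were obtained by Panageas et al. (2023) with semi-bandit feedback, and by Dadi et al. (2024) and Dong et al. (2024) with bandit feedback. The last is the closest work to ours. Michou et al. (2026) combine convergence with a regret monitor at scale $T^{2/3}$ in symmetric congestion games with semi-bandit feedback.

**Markov potential game.** Leonardos et al. (2022) and Ding et al. (2022) analyzed independent policy gradient. Our use of turns follows Song et al. (2021). Etesami (2026, 2027) obtains average Nash gaps in self-play of $\widetilde O(T^{-1/4})$ in an episodic model and $\widetilde O(T^{-1/5})$ in a fully online model, up to residual terms. Tian et al. (2021) showed that regret minimization in Markov games is statistically hard, and Section 4 adapts their construction.

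**Bandit techniques.** Qian and Wei (2026) pay for exploration with negative regret against an oblivious adversary, in a single-agent problem with deterministic losses. Marinov and Zimmert (2021) showed that adaptive adversaries can prevent this. Profiting from oscillating losses is in the spirit of Kapralov and Panigrahy (2011). We also use log-barrier mirror descent (Foster et al., 2016), implicit exploration (Neu, 2015), and the random threshold of ski rental (Karlin et al., 1994).

## 3 No-regret Learning for Potential Games

### 3.1 Potential Games

There are $n\ge2$ players. After duplicating actions, each has action set $[m]$ with $m\geq 2$. Player $i$ has mean cost $c_i:[m]^n\to[0,1]$, and a potential $\Phi$ satisfies
$$c_i(a_i,a_{-i})-c_i(a_i',a_{-i})=\Phi(a_i,a_{-i})-\Phi(a_i',a_{-i}).$$
Both functions are extended multilinearly to mixed profiles. Changing one player's strategy changes $\Phi$ by at most $1$, so $\max\Phi-\min\Phi\le n$. We identify an action $b$ with the basis vector $e_b$.

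For a strategy $z$ and a profile $x$, put
$$\Delta_i(z,x)=c_i(z,x_{-i})-\min_b c_i(b,x_{-i}),\qquad \mathrm{gap}_i(x)=\Delta_i(x_i,x).$$
These functions lie in $[0,1]$ and are convex in each $x_j$ separately, and $\Delta_i$ is linear in $z$. Replacing $x$ by $x'$ changes them by at most $2\sum_j\mathrm{TV}(x_j,x_j')$. Moreover,
$$\Phi(z,x_{-i})-\Phi(z',x_{-i})=\Delta_i(z,x)-\Delta_i(z',x).\tag{1}$$

**Learning protocol.** Player $i$ knows $i,n,m,T$. In round $t$ the players draw $a_i^t\sim\pi_i^t$, independently given the past. Player $i$ sees only a cost $C_i^t\in[0,1]$, freshly drawn from a distribution determined by $a^t$ with mean $c_i(a^t)$. Write $c_i^t=c_i(\cdot,\pi_{-i}^t)$. We drop $i$ when discussing one player.

**Solution concepts.** We study
$$\text{Nash-Regret}(T)=\sum_{t=1}^T\max_i\mathrm{gap}_i(\pi^t),\qquad \mathrm{Regret}_i(T)=\max_{u\in[m]}\sum_{t=1}^T\langle\pi_i^t-e_u,c_i^t\rangle .$$

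### 3.2 Algorithm and analysis for Potential Games

We use the following known result (Auer et al., 2002; Neu, 2015, for adaptive costs). For each horizon $N$ there is a bandit algorithm, which we call *Track*, with expected regret $O(\sqrt{mN\log(mN)})$ against every fixed action sequence with at most one switch. The costs may be chosen adaptively.

Let $\Lambda_0,\Lambda_1,\Lambda_2$ be absolute constants, each sufficiently large given the preceding ones. The symbol $\lesssim$ hides constants that may depend on $\Lambda_0$ but not on $\Lambda_1,\Lambda_2$. For $T\ge2$, let $\iota=\log_2T$ and set
$$\sigma=\frac1{4n},\quad \rho=\frac1{4n^2},\quad \theta=\frac1{\Lambda_2n^5\iota^3},\quad \alpha=n\theta,\quad\delta=\rho\theta,$$
$$\ell=\Big\lceil\max\big\{n^{-10}m^{-1/3}T^{2/3},\sqrt{mT\iota^3}\big\}\Big\rceil,\quad K=\frac T\ell,\quad \epsilon=\Lambda_0\sqrt{\frac{m\iota}\ell},\quad R=\Lambda_0\sqrt{mT\iota},$$
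$$D=\frac{\Lambda_0nm\iota^3}{\delta^2},\quad \Gamma=D+K\epsilon,\quad B=\Lambda_1n^2\iota\,\ell\Gamma,\quad Z=\Big\lceil\frac{32nB}{\ell}\Big\rceil .$$
Since $D=\widetilde O(n^{15}m)$,
$$\ell\Gamma=\widetilde O\big(n^5m^{2/3}T^{2/3}+n^{15}m^{3/2}T^{1/2}\big).\tag{2}$$

If $B>T$, every player runs Track, and the theorems of this section are immediate. We therefore assume $B\le T$. This implies $n,m\iota,\ell\le T$, $\epsilon\le 1$, and $R\le T\epsilon\le\ell\Gamma$. We also assume that $\ell$ divides $T$. Otherwise we pad the horizon, which changes only constants; for the regret bounds the added rounds have zero costs.

Time is cut into $K$ *slots* of $\ell$ rounds. Slot $k$ is *owned* by the player $o(k)\equiv k \pmod n$. With $\Lambda_0$ large, Track has regret at most $\epsilon\ell$ over a slot and at most $R$ over any horizon up to $T$.

The first component maintains an *anchor* $q$ and a *proposal* $p$. Let $\odot$ be the coordinatewise product, let $P_q$ be the orthogonal projection onto $q^\perp$, and let
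$$D_\psi(y,q)=\sum_b\Big(\frac{y_b}{q_b}-1-\ln\frac{y_b}{q_b}\Big).$$

> **Algorithm 1: Anchored learner.** Set $\eta=\frac18\sqrt{m\iota/T}$, $\gamma=\sqrt{\iota/(mT)}$, $L=0$, and $q$ uniform. In each round:
>
> 1. Let $v=P_q(q\odot L)$ and propose $p=q-4\eta\,q\odot v$.
> 2. With probability $1/2$ the round is an *anchor round*: an action $b\sim q$ is played, its cost $C$ is seen, and $\hat c=\frac{2C}{q_b+\gamma}e_b$. Otherwise $\hat c=0$. Add $\hat c$ to $L$.
> 3. If now $4\eta\|P_q(q\odot L)\|_2>\delta$, *close the batch*: replace $q$ by the minimizer of $\eta\langle y,L\rangle+D_\psi(y,q)$ over the simplex, and set $L=0$.
> 4. Once $\lceil48m\iota/\delta^2\rceil$ batches have closed with the current $\eta$, halve $\eta$ and reset $q$ to uniform.

**Lemma 3.1.** *Algorithm 1 closes at most $49m\iota^2/\delta^2$ batches. Each $p^t$ is a distribution with $|p^t-q^t|\le\delta q^t$ coordinatewise. Even for adaptive costs, with probability at least $1-T^{-4}$,*
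$$\max_{\tau,\,b}\ \sum_{t\le\tau}\langle p^t-e_b,c^t\rangle\le R-1 .$$
*In particular, this maximum has expectation at most $R$.*

The second component cheaply collects evidence that an action is not a best response.

> **Spot check (one slot).** Draw $U$ uniformly from $[0,1]$. If $U<\epsilon$, set $s=0$ and do nothing. Otherwise set $s=\epsilon^2/(4U^2)$, declare all actions *open*, and set $W_b=0$ for all $b$. In each round:
>
> 1. For each open $b$, the round is a *probe* of $b$ with probability $s/m$, and then $b$ is played.
> 2. For each open $b$, add $\frac ms C^t\mathbf 1\{\text{probe of }b\}-2C^t\mathbf 1\{\text{anchor round}\}$ to $W_b$.
> 3. *Flag* each open $b$ such that $W_b-W_{b'}\ge U\ell$ for some open $b'$. Then close each $b$ with $W_b\ge2U\ell$.

An action receives at most one flag per slot. The full algorithm follows.

> **Algorithm 2 (player $i$).** Draw an integer $J\ge0$ with $\Pr(J\le j)=P_j:=\min\{1,2^jR/(2B)\}$. Be *cautious* for $J$ stages, and then be a *searcher*.
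>
> **Cautious stage.**
>
> 1. Start a fresh copy of Algorithm 1, and run a spot check in every owned slot.
> 2. In each slot, be *awake* with probability $\rho$.
> 3. Draw a *tilt* $Y\sim q$ at the start of the stage, after each closed batch, and after each awake slot.
> 4. Define the nominal strategy
> $$x^t=\begin{cases}q^t+(p^t-q^t)/\rho&\text{if awake},\\ (1-\alpha)q^t+\alpha e_Y&\text{if asleep},\end{cases}$$
> and play $\pi^t=x^t+\frac sm\sum_{b\text{ open}}(e_b-q^t)$. Outside spot checks no action is open.
> 5. End the stage after the first slot by which every action has at least $Z$ flags in this stage.
>
> **Searcher.** Keep a strategy $y$, initially uniform. Be awake with probability $\sigma$ in owned slots, and asleep in all other slots.
>
> 1. If awake, let $\pi^t=x^t$ be the distributions of a fresh copy of Track. After the slot, set $y=x^\tau$ for a uniformly random round $\tau$ of the slot.
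> 2. If asleep, let $x^t=y$ and $\pi^t=(1-\mu)y+\mu\cdot\mathrm{uniform}$, where $\mu=\epsilon/n$. For every $b$, add $C^t(1-\mathbf 1\{a^t=b\}/\pi^t_b)$ to a counter $M_b$, initially $0$.
> 3. Once some $M_b$ exceeds $B$, raise the *alarm*: replace step 2 by a separate copy of Track, which is fed zero costs during awake slots.

A cautious player realizes $\pi^t$ through mutually exclusive round types. The round is an anchor round with probability $1/2$ and a probe of each open action with probability $s/m$. Otherwise the action is drawn from the remaining mass of $\pi^t$. That mass is nonnegative because $x^t\ge\frac34q^t$ and $s\le\frac14$. Note also that $J\le\iota$.

**Theorem 3.1 (Nash regret).** *If all players run Algorithm 2, then with probability at least $1-1/T$, and hence also in expectation,*
$$\text{Nash-Regret}(T)\le\sum_{t,i}\mathrm{gap}_i(\pi^t)=\widetilde O\big(n^{10}m^{2/3}T^{2/3}+n^{20}m^{3/2}T^{1/2}\big).$$

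**Remark 3.1.** The profile of a uniformly random round thus has expected Nash gap at most $\varepsilon$ for some $T=\widetilde O(\mathrm{poly}(n,m)\,\varepsilon^{-3})$. We have not optimized the powers of $n$.

**Theorem 3.2 (Regret for the $i$-th player).** *For every fixed sequence $(\pi^t_{-i})_{t\le T}$, a player running Algorithm 2 has*
$$\mathbb E\,\mathrm{Regret}_i(T)=O\big(\sqrt{mT\log T}\big).$$

**Remark 3.2.** A game in which each cost depends only on the player's own action is a potential game. The $\Omega(\sqrt{mT})$ lower bound of Auer et al. (2002), for $T\geq m$, therefore applies.

**Theorem 3.3 (Adaptive opponents).** *With the extra rule in Appendix A.3, Theorems 3.1 and 3.2 still hold. In addition, against adaptive opponents, $\max_u\mathbb E\sum_t\langle\pi_i^t-e_u,c_i^t\rangle$ obeys the bound of Theorem 3.1.*

Complete proofs are in Appendix A.

*Proof outline for Theorem 3.1.* In each stage some action collects at most $Z$ flags, so its cumulative gap is small. By Lemma 3.1 the same is true of the anchor. Searchers decrease the potential in proportion to their gaps. Cautious players can increase it, but only by a small multiple of their anchors' gaps, apart from at most $D$ anchor changes. Convexity bounds the gaps during a slot by the gaps of the profile held after it. These bounds also show that no alarm is raised.

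*Proof outline for Theorem 3.2.* Against a fixed sequence, a cautious player's nominal strategy has conditional mean $p^t$, so freezing costs nothing. Searching costs up to $2B$. However, a completed stage is evidence that every fixed action could have been beaten, and a player who was already searching collects that gain. Since $P_{j+1}\le2P_j$, the gain in one stage pays for the chance of starting to search after it.

## 4 No-regret Learning for Markov Potential Games

In the model of Dong et al. (2024), each episode is a Markov game with $S$ states that stops with probability at least $\kappa$ at every step. A player sees the states and its own actions and costs. Its value is its expected total cost in an episode, and the values of stationary policies admit a potential. Regret is measured against the best stationary policy.

Call the game *layered* if an episode has at most $H$ steps and never repeats a state. In a layered game, a stationary policy is equivalent to a mixture of deterministic ones: draw the action for every state in advance. Take the at most $m^S$ deterministic policies as actions and divide episode costs by $H$. This gives a potential game, so Theorems 3.1 and 3.2 yield the following.

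**Corollary 4.1.** *In a layered Markov potential game there is a decentralized algorithm with expected regret $O(H\sqrt{m^ST\log T})$ against every fixed sequence of stationary policies. In self-play, its mixtures of policies have Nash regret $\widetilde O(H\,\mathrm{poly}(n,m^S)\,T^{2/3})$ with respect to stationary deviations.*

No distribution mismatch coefficient appears. However, the Nash regret here concerns mixtures of policies and has an exponential constant, so the corollary does not subsume Theorem 4.1 of Dong et al. For the regret, an exponential constant is necessary.

**Proposition 4.2 (after Tian et al., 2021).** *For every $d\ge2$ there is a layered two-player game with identical costs, $S=2d$, $m=4$ and $\kappa=1/(2d)$, with the following property. For $T=2^{d-2}$, every algorithm has expected regret at least $3T/8$ against some fixed sequence of stationary policies.*

Consequently, the regret bound $\mathrm{poly}(n,m,S,1/\kappa)\,T^{4/5}$ stated in Theorem 4.2 of Dong et al. cannot hold for any algorithm.

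## 5 Conclusion

In potential games with bandit feedback, Nash regret $\widetilde O(\mathrm{poly}(n,m)T^{2/3})$ is compatible with regret within $\sqrt{\log T}$ of the single-agent optimum. We leave open whether the same pair of exponents is attainable against adaptive opponents, and how far the dependence on $n$ can be reduced.

## Appendix A: Analysis for potential game

The proofs use Lemma 3.1, proved in A.4, and the auxiliary Lemmas A.5 and A.6, stated and proved at the end of this appendix.

### A.1 Proof of Theorem 3.1

We analyze the process with alarms disabled, and show at the end that with high probability none would have been raised.

**Notation.** In each slot, toss a $\rho$-coin for every player and a $\sigma$-coin for the owner. Each player uses only the coin that applies to its mode. A slot is *quiet* if all these coins are tails, which has probability at least $1-\frac1{2n}$.

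Let $\mathcal F_k$ be the history before the coins of slot $k$, and write $\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_k]$. Let $\mathrm{av}$ denote the average over the rounds of slot $k$. At the start of the slot, let $\mathcal C_k$ be the set of cautious players and $q_{i,k}$ their anchors. The *resting profile* $w_k$ has coordinates $(1-\alpha)q_{i,k}+\alpha e_{Y_i}$ for $i\in\mathcal C_k$, and $y_i$ otherwise.

Let $\beta_k$ be the number of players who close a batch or end a stage in slot $k$. Lemma 3.1 and $J\le\iota$ give $\sum_k\beta_k\le D$.

In every round, $\sum_i\mathrm{TV}(\pi_i^t,x_i^t)\le\epsilon+s$. The rate $s$ is independent of the coins, and $\mathbb E_ks\le\epsilon/4$. Exchanging $x^t$ and $\pi^t$ inside one function $\Delta_i$ or $\mathrm{gap}_i$ therefore causes an expected absolute error of at most $3\epsilon$.

Define two further profiles.

- Obtain $\tilde w_k$ from $w_k$ by redrawing the tilt of each awake cautious player from $q_{i,k}$.
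- Obtain $w_k^+$ from $\tilde w_k$ by giving the awake searcher, if there is one, its new strategy $x^\tau$.

These *final draws* are independent of the play in the slot. We couple them with the algorithm's own draws, so that $w_{k+1}$ and $w_k^+$ differ in at most $\beta_k$ coordinates.

**Lemma A.1 (Domination).** *Let $f\ge0$ be $\mathcal F_k$-measurable and convex in each player's strategy. Condition on the coins and the play of slot $k$, suppose $\beta_k=0$, and let $\mathbb E'$ average over the final draws. Let $\hat x^t$ be $x^t$ with some of the awake cautious players moved to their anchors. Then*
$$\mathrm{av}\,f(\hat x^t)\le3\,\mathbb E'f(w_k^+).$$
*If searcher $j$ is awake and held $y_j$ before the slot, then also $f(y_j,\hat x^t_{-j})\le3\,\mathbb E'f(\tilde w_k)$.*

*Proof.* An awake cautious player has $|\hat x_i^t-q_i|\le\theta q_i$. Hence $\hat x_i^t$ is the mean of $(1-\alpha)q_i+\alpha e_Y$ when $Y$ has law $q_i+(\hat x_i^t-q_i)/\alpha$. This is a probability vector bounded by $(1+1/n)q_i$. Apply Jensen's inequality to these players one at a time, and then change each law to $q_i$. The total factor is at most $(1+1/n)^n\le3$.

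Sleeping players keep their resting strategies. For the awake searcher, averaging over $t$ is averaging over $\tau$. ∎

It follows that, for $f=\Delta_i(b,\cdot)$ and for $f=\mathrm{gap}_i$,
$$\mathbb E_k\,\mathrm{av}\,f(\pi^t)\le\mathbb E_k[3f(w_{k+1})+\beta_k]+3\epsilon.\tag{3}$$

**Lemma A.2 (Persistence).** *Let $f_k\in[0,1]$ be $\mathcal F_k$-measurable. Suppose $f_{k+1}=f_k$ whenever slot $k$ is quiet, $o(k)\ne i$ and $\beta_k=0$. Then for every $k_0$ and every stopping time $\nu\le K+1$,*
$$\mathbb E_{k_0}\sum_{k_0\le k<\nu}f_k\le2n\,\mathbb E_{k_0}\sum_{k_0\le k<\nu,\ o(k)=i}f_k+5nD.$$

*Proof.* Let $k'\ge k$ be the first slot owned by $i$. At most $n$ values of $k$ have $k'>K$. For the others, the slots $k,\dots,k'-1$ are all quiet with probability at least $1/2$, so
$$f_k\le2\,\mathbb E_k\Big[f_{k'}+\sum_{k\le r<k'}\beta_r\Big].$$
Multiply by $\mathbf 1\{k<\nu\}$ and sum. Each $k'$ and each $r$ occurs at most $n$ times, and at most one of the occurring $k'$ is $\ge\nu$. The error terms total at most $3n+2nD$. ∎

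**Lemma A.3 (Anchor gaps).** *Let $A_k=\mathrm{av}\sum_{i\in\mathcal C_k}\Delta_i(q_i^t,\pi^t)$. There is a deterministic $G$ with $n^2Z\le G\lesssim n^2\iota^2Z$ such that $\sum_kA_k\le G$ with probability at least $1-2T^{-2}$.*

*Proof.* Fix a player $i$, a stage number $r$ and an action $b$. Let $\chi_k$ indicate that, at the start of slot $k$, player $i$ is in stage $r$ and $b$ has fewer than $Z$ flags. Put $f_k=\chi_k\Delta_i(b,w_k)$.

Suppose $o(k)=i$ and $\chi_k=1$. If the slot is quiet and $\beta_k=0$, the other players use constant strategies throughout it, within summed total variation $\epsilon$ of $w_k$. The cost vector of player $i$ is then constant, and $b$ is suboptimal by at least $f_k-2\epsilon$. By Lemma A.5(c), an accurate check flags $b$ if $\epsilon\le U\le f_k/2-\epsilon$. Hence
$$\Pr(b\text{ is flagged in slot }k\mid\mathcal F_k)\ge f_k/4-\epsilon-\mathbb E_k\beta_k-T^{-2}.$$

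At most $Z$ such flags occur, and $\Gamma\le Z$. Summing over owned slots and applying Lemma A.2 gives $\mathbb E_{k_0}\sum_{k\ge k_0}f_k\lesssim nZ$ for every $k_0$.

Let $X_k=\chi_k\,\mathrm{av}\,\Delta_i(b,\pi^t)$. Since $\chi_k$ drops from $1$ to $0$ at most once, (3) gives $\mathbb E_{k_0}\sum_{k\ge k_0}X_k\lesssim nZ$. By Lemma A.6 and a union bound, with probability at least $1-T^{-2}$ we have $\sum_kX_k\lesssim n\iota Z$ for all $(i,r,b)$. Also with probability at least $1-T^{-2}$, the bound of Lemma 3.1 holds in all stages of all players.

In each stage, finished or not, some action $b$ has $\chi_k=1$ in all its slots. For that action, summing over the stage and using $q^t\le2p^t$,
$$\sum_t\Delta_i(q^t,\pi^t)\le2\sum_t\Delta_i(p^t,\pi^t)\le2R+2\sum_t\Delta_i(b,\pi^t)\lesssim\ell\,n\iota Z.$$
There are at most $n\iota$ stages in total. ∎

For the next lemma, set
$$h_k=\sum_{i\in\mathcal C_k}\Delta_i(q_{i,k},w_k),\qquad g_{i,k}=\begin{cases}\alpha\Delta_i(Y_i,w_k)&i\in\mathcal C_k,\\ \mathrm{gap}_i(w_k)&i\notin\mathcal C_k.\end{cases}$$
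By linearity, $\sum_i\mathrm{gap}_i(w_k)\le h_k+\sum_ig_{i,k}$.

**Lemma A.4 (Descent).** *For every slot $k$,*
$$\mathbb E_k\Phi(w_{k+1})-\Phi(w_k)\le-\frac\rho2\sum_{i\in\mathcal C_k}g_{i,k}-\frac\sigma2\,g_{o(k),k}\mathbf 1\{o(k)\notin\mathcal C_k\}+\mathbb E_k[4\theta h_{k+1}+9\beta_k]+7\epsilon .$$

*Proof.* Drop the index $k$ from profiles and anchors, and let $h(x)=\sum_{i\in\mathcal C_k}\Delta_i(q_i,x)$.

*Step 1: from $w$ to $\tilde w$.* Let $w^{(i)}$ be the profile after the awake cautious players of index less than $i$ have redrawn. By (1), the expected change due to player $i\in\mathcal C_k$ is
$$\rho\alpha\,\mathbb E_k\big[\Delta_i(q_i,w^{(i)})-\Delta_i(Y_i,w^{(i)})\big],$$
where $Y_i$ is its old tilt.

We have $w^{(i)}=w$ with probability at least $1/2$. We also have $w^{(i)}=w^+$ if the $\sigma$-coin and the $\rho$-coins of players $\ge i$ are tails. That event has probability at least $1/2$ and is independent of $w^{(i)}$. Since $\Delta_i\geq0$ and $2\rho\alpha\le\theta$,
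$$\mathbb E_k\Phi(\tilde w)-\Phi(w)\le\theta\,\mathbb E_kh(w^+)-\frac\rho2\sum_{i\in\mathcal C_k}g_{i,k}.$$

*Step 2: from $\tilde w$ to $w^+$.* Nothing changes unless $j=o(k)$ is an awake searcher. Suppose $j$ is a searcher, and let $\mathbb E^1$ be $\mathbb E_k$ conditioned on its being awake. Let $\bar x$ be $w_{-j}$ with the awake cautious players moved to their anchors. Their redrawn strategies have these anchors as means, so multilinearity gives
$$I:=\mathbb E^1[\Phi(w^+)-\Phi(\tilde w)]=\mathbb E^1\,\mathrm{av}\,[\Phi(x_j^t,\bar x)-\Phi(y_j,\bar x)].$$

If $\beta_k=0$, pass from $\bar x$ to $x^t_{-j}$ one player at a time. Since $|x_i^t-q_i|\le\theta q_i$, identity (1) shows that moving player $i$ changes $\Phi$ by at most $\theta\Delta_i(q_i,\cdot)$ in absolute value, evaluated at the current hybrid profile. Apply the two parts of Lemma A.1 to these hybrids, and use the trivial bound when $\beta_k\geq1$:
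$$I\le\mathbb E^1\,\mathrm{av}\,[\Delta_j(x_j^t,x^t)-\Delta_j(y_j,x^t)]+3\theta\,\mathbb E^1[h(w^+)+h(\tilde w)]+2\,\mathbb E^1\beta_k .$$

Let $u$ be a best response to $w$ if no cautious player is awake, and let $u=y_j$ otherwise. This comparator is fixed once the coins are tossed. The guarantee of Track, with two exchanges of $\pi^t$ and $x^t$, gives
$$\mathbb E^1\,\mathrm{av}\,[\Delta_j(x_j^t,x^t)-\Delta_j(u,x^t)]\le7\epsilon.$$
The difference $\Delta_j(u,x^t)-\Delta_j(y_j,x^t)$ is at most $-g_{j,k}+2\beta_k$ in the first case, which has probability at least $1/2$. It is zero in the second case.

The profile $\tilde w$ is independent of the $\sigma$-coin and equals $w^+$ when that coin is tails. As $\sigma\le1-\sigma$, we get $\sigma\mathbb E^1[h(w^+)+h(\tilde w)]\le\mathbb E_kh(w^+)$. Therefore
$$\mathbb E_k[\Phi(w^+)-\Phi(\tilde w)]=\sigma I\le-\frac\sigma2g_{j,k}+3\theta\,\mathbb E_kh(w^+)+4\,\mathbb E_k\beta_k+7\epsilon.$$

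*Step 3: from $w^+$ to $w_{k+1}$.* We have $\Phi(w_{k+1})\le\Phi(w^+)+\beta_k$ and $h(w^+)\le h_{k+1}+n\beta_k$. Add the three steps and use $n\theta\le1$. ∎

**Bounding the gaps.** Let $\nu$ be the first $k$ with $\sum_{r<k}A_r>G$, or $K+1$ if there is none. Fix $k_0$ and write $\mathcal S[X_k]=\mathbb E_{k_0}\sum_{k_0\le k<\nu}X_k$. Then $\mathcal S[A_k]\le G+n$.

In a quiet slot with $\beta_k=0$, the anchors are constant and $x^t=w_k$. Hence $h_k\le2\mathbb E_k[A_k+n\beta_k]+6n\epsilon$, and so $\mathcal S[h_k]\lesssim G$. Shifting the index adds at most $n$, so also $\mathcal S[h_{k+1}]\lesssim G$.

We have $G\lesssim\Lambda_1n^5\iota^3\Gamma$, so $\theta G\le\Gamma$ once $\Lambda_2/\Lambda_1$ is large. Sum Lemma A.4 and use $\max\Phi-\min\Phi\le n$:
$$\rho\,\mathcal S\Big[\sum_{i\in\mathcal C_k}g_{i,k}\Big]+\sigma\,\mathcal S\big[g_{o(k),k}\mathbf 1\{o(k)\notin\mathcal C_k\}\big]\lesssim\Gamma .$$
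Apply Lemma A.2 to $f_k=g_{i,k}\mathbf 1\{i\notin\mathcal C_k\}$ for each $i$. Since $n/\sigma=1/\rho=4n^2$, we obtain $\mathcal S[\sum_ig_{i,k}]\lesssim n^2\Gamma$. Searchers remain searchers, so (3) gives
$$\mathcal S\Big[\mathrm{av}\sum_{i\notin\mathcal C_k}\mathrm{gap}_i(\pi^t)\Big]\lesssim n^2\Gamma,\qquad \mathcal S\Big[\mathrm{av}\sum_i\mathrm{gap}_i(\pi^t)\Big]\lesssim G .$$

These bounds hold for every $k_0$, so Lemma A.6 applies to the summands multiplied by $\mathbf 1\{k<\nu\}$. On the event of Lemma A.3 we have $\nu=K+1$. Thus, with probability at least $1-4T^{-2}$,
$$\sum_t\sum_{i\text{ searcher at }t}\mathrm{gap}_i(\pi^t)\lesssim n^2\iota\,\ell\Gamma,\qquad\sum_{t,i}\mathrm{gap}_i(\pi^t)\lesssim\iota\,\ell G=O(n^5\iota^4\ell\Gamma).\tag{4}$$

**No alarm is raised.** An increment of player $i$'s counter $M_b$ has conditional mean $\langle\pi_i^t-e_b,c_i^t\rangle\le\mathrm{gap}_i(\pi^t)$. Its size and its conditional variance are $\lesssim m/\mu$, and $m\iota/\mu\le n\epsilon\ell$. By Freedman's inequality, with probability at least $1-T^{-2}$, the martingale parts of all counters are at all times
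$$\lesssim\sqrt{n\ell\cdot T\epsilon}+n\epsilon\ell\lesssim n\,\ell\Gamma.$$
With (4), this gives $M_b\lesssim n^2\iota\,\ell\Gamma$. The constant does not depend on $\Lambda_1$, so $M_b\le B$ when $\Lambda_1$ is large.

On this event the process with alarms coincides with the one we analyzed. The theorem follows from (4) and (2). ∎

### A.2 Proof of Theorem 3.2

The vectors $c^t$ are now fixed. Let $u$ be a best fixed action, and for an owned slot $k$ define
$$F_k=\max_{b,\,I}\ \sum_{t\in I}(c^t_u-c^t_b)\ge0,$$
where $I$ ranges over initial segments of the slot.

Consider a *virtual run* with $J=\infty$, independent of the actual $J$. Couple the actual run to agree with it until $J$ stages are complete. Let $j_k$ be the number of virtual stages completed before slot $k$, and let $j^*=j_{K+1}$. The player is a searcher in slot $k$ exactly when $J\le j_k$.

**Cautious rounds.** Write $\pi^t-e_u=(\pi^t-x^t)+(x^t-p^t)+(p^t-e_u)$.

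By Lemma A.5(a), the first term contributes $\lesssim Km\iota^2\le\sqrt{mT\iota}$ to the expected regret. By Lemma 3.1, applied conditionally at the start of each stage, the third contributes at most $R(1+\mathbb Ej^*)$.

The second term contributes zero. To see this, let $\mathcal G$ be generated by $J$, the variables $U$, the round types, and the actions and costs in anchor and probe rounds. It determines all anchors, proposals and stage boundaries.

Because the opponents' sequence is fixed, the conditional laws that generate these variables do not involve the awake coins or the tilts. We may therefore generate $\mathcal G$ first, then the coins, and then the tilts. Given $\mathcal G$ and the coins, the tilt in force in round $t$ has law $q^t$. Hence
$$\mathbb E[x^t\mid\mathcal G]=\rho\Big(q^t+\frac{p^t-q^t}\rho\Big)+(1-\rho)q^t=p^t.\tag{5}$$

**Searching rounds.** Condition on the player becoming a searcher at slot $k_0$.

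- Asleep rounds up to the alarm have expected regret $\mathbb EM_u\le B+1$, by optional stopping.
- Later asleep rounds have expected regret at most $R$.
- In an awake slot, compare Track with the sequence that plays the maximizing $b$ on the maximizing $I$ and then plays $u$. The expected regret against $u$ is at most $\epsilon\ell-F_k$.

Since $1+R+T\epsilon\le B$, the total is at most $2B-\sigma\sum_{k\ge k_0\text{ owned}}F_k$. Removing the conditioning, the searching rounds contribute at most
$$2B\,\mathbb EP_{j^*}-\sigma\,\mathbb E\sum_{k\text{ owned}}P_{j_k}F_k.\tag{6}$$

Let $\Sigma=\sum_{0\le j<j^*}P_j$. Every completed virtual stage contains at least $Z$ flags of $u$. Lemma A.5(b) therefore gives
$$\sigma\,\mathbb E\sum_{k\text{ owned}}P_{j_k}F_k\ge\frac{\sigma\ell}2\,\mathbb E\sum_{k\text{ owned}}P_{j_k}\mathbf 1\{u\text{ flagged in slot }k\}-1\ge\frac{\sigma\ell Z}{2}\,\mathbb E\Sigma-1\ge4B\,\mathbb E\Sigma-1 .$$
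From $P_{j+1}\le2P_j$ we get $P_{j^*}\le P_0+\Sigma$. Also $2BP_j\ge2BP_0=R$ for all $j$. So (6) is at most
$$R+1-2B\,\mathbb E\Sigma\le R+1-R\,\mathbb Ej^*.$$

When we add the cautious rounds, the terms in $\mathbb Ej^*$ cancel. The expected regret is at most $2R+O(\sqrt{mT\iota})$. ∎

### A.3 Proof of Theorem 3.3

Let $N=O(n^5\iota^4\ell\Gamma)$, with $N\ge B$, be an upper bound for the second sum in (4). The extra rule is as follows. A cautious player keeps the sum $M$ of $C^t(1-p^t_{a^t}/\pi^t_{a^t})$ over its rounds. If $M>2N$ at the end of an awake slot, it uses $x^t=p^t$ in all remaining cautious rounds. The increments of $M$ lie in $[-3,1]$ and have conditional mean $\langle\pi^t-p^t,c^t\rangle$.

*Self-play.* This conditional mean is at most the player's gap. Run the process with the rule disabled. By (4) and Freedman's inequality, $M\le2N$ at all times for all players, outside an additional event of probability $T^{-2}$. So the rule is never triggered, and Theorem 3.1 persists.

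*Fixed sequences.* Only (5) needs checking. Let $\xi$ be the awake coin of the current slot, and let $\chi$ indicate that the rule has not been triggered. Then
$$x^t-p^t=\chi\big[(\xi/\rho-1)(p^t-q^t)+(1-\xi)\alpha(e_Y-q^t)\big].$$
The value of $\chi$ was last updated at the end of the previous awake slot, before $\xi$ and the current tilt were drawn. The first term thus has mean zero given $\mathcal G$. The second has mean zero given $\mathcal G$ and all the coins.

*Adaptive opponents.* Until the rule is triggered, $M$ is at most $2N$ plus the number of rounds since the previous awake slot ended. The longest such wait has expectation $O(\ell\iota/\rho)=O(B)$. By optional stopping, $\pi^t-p^t$ contributes $O(N)$ up to that time. Afterwards it contributes only the cost of the spot checks.

The proposals contribute at most $\iota R\le B$. The searching rounds contribute at most $2B$, as in A.2 with the constant comparator $u$. The total is $O(N)$. ∎

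### A.4 Proof of Lemma 3.1

When a proposal is made, $v\perp q$ and $4\eta\|v\|_2\le\delta$. So $p$ sums to one and $|p-q|\le\delta q$.

Within a batch, $v$ changes in round $t$ by $d^t=P_q(q\odot\hat c^t)$, and $\|d^t\|_2\le2$. A closed batch therefore has at least $\delta/(8\eta)$ rounds. Call the rounds with a common $\eta$ a *phase*. A complete phase has at least $1/\eta$ rounds, and initially $\eta\le1/8$. Hence there are at most $\iota$ phases, which gives the bound on the number of batches.

**One batch.** Fix $b$ and let $u=(1-\frac1T)e_b+\frac1{mT}\mathbf 1$. Consider a batch, or an initial segment of one, with set of rounds $I$, anchor $q$, and final values $L$ and $v$. Then $\eta\|v\|_2\le\delta/4+2\eta\le1/2$. Let $q'$ be the minimizer in step 3 for this $L$. The three-point identity for Bregman divergences gives
$$\eta\langle q-u,L\rangle=D_\psi(u,q)-D_\psi(u,q')+\big[\eta\langle q-q',L\rangle-D_\psi(q',q)\big].$$

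We have $v_a=q_a(L_a-\lambda)$ for some scalar $\lambda$. With $r_a=q'_a/q_a$, the bracket equals
$$\sum_a\big[(1+\eta v_a)(1-r_a)+\ln r_a\big]\le\sum_a\big[\eta v_a-\ln(1+\eta v_a)\big]\le\eta^2\|v\|_2^2,$$
where the first inequality maximizes over each $r_a>0$.

The proposals recover more than this loss. With $v^t$ the value of $v$ before round $t$,
$$\sum_{t\in I}\langle p^t-q,\hat c^t\rangle=-4\eta\sum_{t\in I}\langle v^t,d^t\rangle=-2\eta\Big(\|v\|_2^2-\sum_{t\in I}\|d^t\|_2^2\Big).$$
Therefore
$$\sum_{t\in I}\langle p^t-u,\hat c^t\rangle\le\frac{D_\psi(u,q)-D_\psi(u,q')}\eta-\eta\|v\|_2^2+8\eta|I| .$$

**All batches.** We have $D_\psi(u,\mathrm{uniform})\le m\iota$, and each closed batch has $\eta\|v\|_2^2\ge\delta^2/(16\eta)$. Apart from the terms $8\eta|I|$, a complete phase thus contributes at most $-2m\iota/\eta$.

The last phase contributes at most $m\iota/\eta$. The preceding phase, if there is one, cancels this. With $\eta_0$ the initial rate, for every $\tau$,
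$$\sum_{t\le\tau}\langle p^t-u,\hat c^t\rangle\le\frac{m\iota}{\eta_0}+8\eta_0T=9\sqrt{mT\iota}.$$

**True costs.** We follow Neu (2015). Fix an action $a$ and let $z=\gamma C^t\mathbf 1\{\text{anchor round},\,a^t=a\}/q^t_a$. Then $\frac\gamma2\hat c_a^t\le\frac z{1+z}\le\ln(1+z)$, and $z$ has conditional mean $\frac\gamma2c_a^t$. So $\exp(\frac\gamma2\sum_{t\le\tau}(\hat c_a^t-c_a^t))$ is a supermartingale. By the maximal inequality, with probability at least $1-mT^{-6}$,
$$\sum_{t\le\tau}(\hat c_a^t-c_a^t)\le12\iota/\gamma\quad\text{for all }a,\tau.$$

Next, $\langle p^t,\hat c^t\rangle$ lies in $[0,4]$ and has conditional mean at least $\langle p^t,c^t\rangle-2\gamma m$. By Freedman's inequality, with probability at least $1-T^{-6}$,
$$\sum_{t\le\tau}\langle p^t,c^t-\hat c^t\rangle\le2\gamma mT+O(\sqrt{T\iota})\quad\text{for all }\tau.$$
Replacing $u$ by $e_b$ costs at most $1$. The total is $O(\sqrt{mT\iota})$, which is at most $R-1$ for large $\Lambda_0$. ∎

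### A.5 Auxiliary Lemmas

We use Freedman's inequality (1975) in the following form. Suppose a martingale starts at $0$, has increments bounded by $b$ in absolute value, and has total conditional variance at most $V$. Then its absolute value ever reaches $x$ with probability at most $2\exp(-x^2/(2V+2bx))$.

Call a spot check *accurate* if, for all $b$ and at all times, $W_b$ is within $U\ell/8$ of $\sum_t\langle e_b-q^t,c^t\rangle$. The sum is over the rounds so far in which $b$ was open. A check with $U<\epsilon$ counts as accurate.

**Lemma A.5 (Spot checks).** *Given the past and $U$, and even for adaptive costs, a spot check is accurate with probability at least $1-T^{-2}$. Moreover, given the past:*

*(a) Its expected cost satisfies $\mathbb E\sum_t\langle\pi^t-x^t,c^t\rangle\lesssim m\iota^2$.*

*(b) For fixed costs, $u$ is flagged in slot $k$ with probability at most $2F_k/\ell+T^{-2}$, with $F_k$ as in A.2.*

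*(c) If the check is accurate, $c^t=\bar c$ throughout the slot, and $\bar c_b-\min_a\bar c_a\ge2U\ge2\epsilon$, then $b$ is flagged.*

*Proof.* The error of $W_b$ is a martingale whose increments and conditional variances are at most $2m/s$. At level $U\ell/8$, the exponent in Freedman's inequality is at least a constant times $U^2\ell s/m=\Lambda_0^2\iota/4$. A union bound over $b$ proves accuracy.

(a) Given $U\ge\epsilon$, the expected cost is $\frac sm\sum_b\mathbb EW_b$, with $W_b$ at its final value. That value is at most $2U\ell+m/s$. So the cost is at most $\epsilon^2\ell/(2U)+m$. Integrate over $U\in[\epsilon,1]$.

(b) If an accurate check flags $u$, then $F_k\ge\frac34U\ell$. The variable $U$ is uniform.

(c) A minimizer $b^*$ of $\bar c$ always has $W_{b^*}\le U\ell/8$, so it stays open. If $b$ is closed, then $W_b-W_{b^*}\ge U\ell$ in that round. Otherwise $W_b-W_{b^*}\ge2U\ell-U\ell/4$ at the end of the slot. ∎

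The last lemma is a standard argument of Khas'minskii type.

**Lemma A.6.** *Let $X_k\in[0,V]$ be $\mathcal F_{k+1}$-measurable, and suppose $\mathbb E_{k_0}\sum_{k\ge k_0}X_k\le V$ for every $k_0$. Then $\sum_kX_k\le3\lceil6\iota\rceil V$ with probability at least $1-T^{-6}$.*

*Proof.* Cut the sequence into consecutive pieces, ending each as soon as its sum exceeds $2V$. Each piece has sum at most $3V$. By Markov's inequality, each is completed with conditional probability at most $1/2$. A total above $3rV$ requires $r$ completed pieces, which has probability at most $2^{-r}$. ∎

## Appendix B: Analysis for Markov potential game

### B.1 Proof of Proposition 4.2

The states are $(r,z)\in[d]\times\{0,1\}$, and episodes start at $(1,0)$. Player 1 chooses a bit $a$, and player 2 chooses one of the four maps $f:\{0,1\}\to\{0,1\}$.

- For $r<d$, the cost is $0$. The game stops with probability $1/(2d)$ and otherwise moves to $(r+1,f(a))$.
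- For $r=d$, both players pay $f(a)$ and the game stops.

The costs are identical, so the common value is a potential.

Before play, draw $u\in\{0,1\}^d$ uniformly. For each episode, also draw independent uniform bits $z_2,\dots,z_d$, and set $z_1=z_{d+1}=0$. At state $(r,z)$, player 2 uses the map
$$f(a)=\begin{cases}z_{r+1}&\text{if }(z,a)=(z_r,u_r),\\1-z_{r+1}&\text{otherwise.}\end{cases}$$

The policy that plays $u_r$ in layer $r$ has cost $0$ in every episode. Each new state bit is uniform and independent of $u$ and of all earlier observations. An episode that reaches layer $d$ costs $0$ if all $d$ actions agree with $u$, and costs $1$ otherwise.

An episode therefore reveals at most whether one guess equals $u$. Given the stopping coins, the probability of any correct guess in $T=2^{d-2}$ episodes is at most $1/4$. Each episode reaches layer $d$ with probability at least $1/2$. Hence the expected regret is at least $3T/8$. The same bound holds for some realization of player 2's sequence, which was drawn before play. ∎
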